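# High-Dimensional Tensor Discriminant Analysis: Short Proofs of Convergence and Minimax Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Han and Li (2025) proposed CP-TDA, a classifier for tensor normal data whose discriminant tensor has low CP rank. Their main result is that an iterative projection algorithm converges and yields the minimax rate of excess misclassification risk. We give a shorter, self-contained proof. Convergence follows from one spectral norm bound and one scalar recursion. Both risk bounds follow from one identity for the excess risk, with no Taylor expansion of the risk, packing construction or Fano inequality. The argument covers unequal class priors and includes the required warm start. We also make explicit the conditions used implicitly in the original proofs, and correct an omitted scale error in the estimation bound.

## 1 Introduction

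A tensor predictor of size $d_1\times\cdots\times d_M$ has $\prod_m d_m$ entries, but a discriminant tensor of CP rank $R$ has only about $R\sum_m d_m$ parameters. Chen, Han and Li (2025), henceforth CHL, showed that the smaller number governs classification. With $n$ observations per class and signal-to-noise ratio $\Delta$, their CP-TDA rule has excess risk of order $R\sum_m d_m/n$. If $\Delta$ diverges, this rate is multiplied by $e^{-(1/8+o(1))\Delta^2}$. No rule does better. The result consists of a convergence theorem and matching upper and lower risk bounds, their Theorems 3.1, 3.3 and 3.4. This paper reproves all three for the same algorithm.

For convergence, we factor the sample discriminant tensor instead of expanding its error into fifteen terms. We use the dual vectors of the algorithm only through their orthogonality relations, so we never compare them with the true dual vectors. The estimated weights need no separate analysis, because each is the length of the last updated vector.

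For classification, let $\Lambda$ be the posterior log-odds, and let $\mathbb E_*$ denote expectation under the normal law centered midway between the classes. Every classifier $\Upsilon$ has excess risk

$$
\mathrm{Ex}(\Upsilon)=2\sqrt{\pi_1\pi_2}\,e^{-\Delta^2/8}\;\mathbb E_*\Big[\sinh(|\Lambda|/2)\,\mathbf 1\big\{\Upsilon\ne\mathbf 1(\Lambda\ge0)\big\}\Big].\tag{1}
$$

For a linear rule, a one-dimensional integration in (1) gives the upper bound. For an arbitrary rule, the inequality $\sinh x\ge x$ shows that the rule cannot perform well at two distant parameters. A comparison of volumes then gives the lower bound.

### 1.1 Related Work and Our Distinction

**Tensor decomposition.** The refinement step of CHL is the concurrent orthogonalization of Han and Zhang (2023), who observed that its cross terms are products of $M-1$ errors. We keep that observation. We do not need the perturbation bound for normalized dual vectors or the Fibonacci-type recursion that CHL use with it. Our warm start argument follows the plan of CHL, which builds on the random projections of Anandkumar, Ge and Janzamin (2014).

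**High-dimensional discriminant analysis.** Identity (1) rewrites the classical formula for excess risk (Devroye, Györfi and Lugosi, 1996, Theorem 2.2). Girard (2009) bounds the excess risk of linear rules from both sides through an angle, and Bing and Wegkamp (2023) give general bounds for plug-in rules. CHL follow Cai and Zhang (2019). Their upper bound uses two Taylor expansions and a covering of all rank-$R$ tensors. Their lower bound imports two lemmas on the probability of disagreeing with the Bayes rule. Buna, Liu and Rebeschini (2026) also pass through that probability. We replace this route by a two-point inequality for the excess risk itself.

**Minimax lower bounds.** Using a continuous prior and a volume ratio in place of a packing is a known device; see Duchi and Wainwright (2013) and Chen, Guntuboyina and Zhang (2016). The instance needed here is one application of the Cauchy–Schwarz inequality.

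### 1.2 Notation and Paper Organization

Write $d=\prod_m d_m$, $d_{-m}=d/d_m$, $d_S=\prod_{m\in S}d_m$, $d_+=\sum_m d_m$ and $d_{\min}=\min_m d_m$. The symbols $\circ$, $\times_m$ and $\mathrm{mat}_S$ denote the outer product, the mode-$m$ product and the unfolding with row modes $S$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For tensors, $\|\mathcal T\|=\max\langle\mathcal T,x_1\circ\cdots\circ x_M\rangle$ over unit vectors. The *error* of a unit vector $\hat a$ as an estimate of a unit vector $a$ is $\|\hat a\hat a^\top-aa^\top\|$, the distance from $a$ to the line through $\hat a$.

**Organization.** Section 2 recalls the model and the estimator. Section 3 states the results, numbered as in CHL, and Section 4 concludes. Appendix A contains the proofs, which use three lemmas proved in Appendix B.

## 2 CP Tensor Discriminant Analysis: Model and Estimator

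### 2.1 Tensor Gaussian Mixture Model and the Oracle Rule

Class $k\in\{1,2\}$ has a fixed prior $\pi_k\in(0,1)$. Its observations are normal with mean $\mathcal M_k$ and vectorized covariance $\Sigma=\Sigma_M\otimes\cdots\otimes\Sigma_1$. Put

$$
\mathcal M=\tfrac12(\mathcal M_1+\mathcal M_2),\qquad \mathcal B=(\mathcal M_2-\mathcal M_1)\times_{m=1}^M\Sigma_m^{-1},\qquad \Delta^2=\langle\mathcal B,\mathcal M_2-\mathcal M_1\rangle,
$$

and $\tau=\log(\pi_2/\pi_1)$. The Bayes rule is $\mathbf 1(\Lambda\ge0)$, where $\Lambda=\langle\mathcal X-\mathcal M,\mathcal B\rangle+\tau$ and the value 1 means class 2. The excess risk $\mathrm{Ex}(\Upsilon)$ is the misclassification probability of $\Upsilon$ minus that of the Bayes rule. The structural assumption is

$$
\mathcal B=\sum_{r=1}^R w_r\,a_{r1}\circ\cdots\circ a_{rM},\qquad w_1\ge\cdots\ge w_R>0,\quad\|a_{rm}\|=1.\tag{2}
$$

Let $A_m=(a_{1m},\dots,a_{Rm})$ and $W=\mathrm{diag}(w_1,\dots,w_R)$.

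We observe $n_k$ independent tensors $\mathcal X_i^{(k)}$ from class $k$, and set $n=\min(n_1,n_2)$ and $N=n_1+n_2$. Throughout, $M,n,d\ge2$, $R\le d_{\min}$, $N\le C_0n$, and the eigenvalues of $\Sigma$ lie in $[C_0^{-1},C_0]$.

### 2.2 Estimation of the Discriminant Tensor

Let $Q_m=\sum_{k,i}\mathrm{mat}_m(\mathcal X_i^{(k)}-\bar{\mathcal X}^{(k)})\,\mathrm{mat}_m(\mathcal X_i^{(k)}-\bar{\mathcal X}^{(k)})^\top$. The sample discriminant tensor is

$$
\hat{\mathcal B}=(\bar{\mathcal X}^{(2)}-\bar{\mathcal X}^{(1)})\times_{m=1}^M\hat\Sigma_m^{-1},\qquad\hat\Sigma_m\propto Q_m.
$$

Only the product of the proportionality constants matters. CHL fix it by *entry normalization*: $\prod_m\hat\Sigma_{m,11}$ equals the pooled sample variance $\hat\sigma^2$ of the $(1,\dots,1)$ entry. We also allow *trace normalization*, $\prod_m\mathrm{tr}\,\hat\Sigma_m=\mathrm{tr}\,Q_1/(N-2)$.

#### 2.2.1 Initialization by rc-PCA

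To *fold* a vector indexed by several modes is to take the top left singular vector of each of its single-mode unfoldings. Fix a nonempty proper set $S$ of modes and tuning parameters $c_0\in(0,1)$, $L$ and $\nu$.

1. Compute the top $R$ singular triples $(\hat\lambda_r,\hat u_r,\hat v_r)$ of $\mathrm{mat}_S\hat{\mathcal B}$, and set $\hat\lambda_0=\infty$, $\hat\lambda_{R+1}=0$. Call $r$ *isolated* if both gaps adjacent to $\hat\lambda_r$ exceed $c_0\hat\lambda_R$. For isolated $r$, fold $\hat u_r$ and $\hat v_r$ to obtain the $\hat a^{(0)}_{rm}$.
2. For each maximal run $I$ of the other indices, reshape $\sum_{r\in I}\hat\lambda_r\hat u_r\hat v_r^\top$ into a tensor $\Xi$. Draw $L$ independent vectors $\theta\sim N(0,I_{d_1})$, each of which gives one candidate. To form it, unfold $\Xi\times_1\theta^\top$ along a fixed nontrivial split of the remaining modes and fold its top singular pair into $\tilde a_2,\dots,\tilde a_M$. Then normalize $\Xi\times_{m\ge2}\tilde a_m^\top$ to get $\tilde a_1$.
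3. Repeat $|I|$ times: select the candidate with the largest score $|\langle\Xi,\circ_m\tilde a_m\rangle|$, and discard all candidates whose absolute inner product with it exceeds $\nu$ in some mode.

#### 2.2.2 Iterative Refinement

For the current estimates in mode $m$, let the dual vectors $\hat b_{rm}$ be the columns of $\hat A_m(\hat A_m^\top\hat A_m)^{-1}$. A *sweep* visits $m=1,\dots,M$ in order. At mode $m$ it sets

$$
z_{rm}=\hat{\mathcal B}\times_{\ell\ne m}\hat b_{r\ell}^\top,\qquad\hat a_{rm}=z_{rm}/\|z_{rm}\|\qquad(r\le R),
$$

and recomputes the dual vectors of that mode. After the last sweep, put $\hat w_r=|\hat{\mathcal B}\times_{m=1}^M\hat b_{rm}^\top|$ and $\hat{\mathcal B}^{\rm cp}=\sum_r\hat w_r\circ_m\hat a_{rm}$. The CP-TDA rule is $\hat\Upsilon_{\rm cp}=\mathbf 1(\hat\Lambda\ge0)$, where

$$
\hat\Lambda=\langle\mathcal X-\hat{\mathcal M},\hat{\mathcal B}^{\rm cp}\rangle+\hat\tau,\qquad\hat{\mathcal M}=\tfrac12(\bar{\mathcal X}^{(1)}+\bar{\mathcal X}^{(2)}),\qquad\hat\tau=\log(n_2/n_1).
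$$

## 3 Theoretical Analysis of CP-TDA

Let $\delta_{\max}=\max_m\|A_m^\top A_m-I_R\|$ and $\kappa=w_1/w_R$. Let $\Omega_0$ be the event that all initial vectors have error at most $\psi_0$. These vectors may depend on the data. As in CHL, define

$$
\alpha=\sqrt{(1-\delta_{\max})(1-1/(4R))}-(\sqrt R+1)\psi_0,\qquad\rho=2\alpha^{1-M}\sqrt{R-1}\,\kappa\,\psi_0^{M-2},
$$

$$
\eta=\max_m\sqrt{\frac{d_m}{nd_{-m}}},\qquad\varepsilon=\sqrt{\frac{d_+}{n}}+w_1\eta,\qquad\psi_r^{\rm ideal}=\frac{\varepsilon}{w_r},\qquad\psi^{\rm ideal}=\psi_R^{\rm ideal}.
$$

Put $\zeta=\sqrt{\min(d_{\min},\log n)/n}$ under entry normalization and $\zeta=0$ under trace normalization. Constants may depend on $M$, $C_0$, the priors, $c_0$, $\nu$ and any stated bounds on $\Delta$. As in the proof of CHL, they may also depend on a positive lower bound for $\alpha$. They do not otherwise depend on $n$, $R$, the dimensions or the weights.

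**Global convergence.** Lemma B.1 provides a single event $\Omega_1$, defined without reference to the initialization, with

$$
\mathbb P(\Omega_1)\ge1-n^{-1}-\sum_m e^{-2d_m}.
$$

**Theorem 3.1.** *Suppose $\alpha>0$, $\rho<1$ and $\psi^{\rm ideal}\le c_*\psi_0$ for a small constant $c_*$. There is $T=O(\log\log(\psi_0/\psi^{\rm ideal}))$ such that, on $\Omega_0\cap\Omega_1$, after $T$ or more sweeps,*

$$
\|\hat a_{rm}\hat a_{rm}^\top-a_{rm}a_{rm}^\top\|\le C\psi_r^{\rm ideal},\qquad|\hat w_r-w_r|\le Cw_r(\psi_r^{\rm ideal}+\zeta),
$$

$$
\|\hat{\mathcal B}^{\rm cp}-\mathcal B\|_{\rm F}\le C\big(\sqrt R\,\varepsilon+\zeta\|\mathcal B\|_{\rm F}\big).
$$

**Remark 1.** The condition $\psi^{\rm ideal}\le c_*\psi_0$ is implicit in CHL. Their iteration count presupposes that $\psi_0/\psi^{\rm ideal}$ is large, and their induction needs the noise term to stay below $\psi_0$. It holds automatically under Proposition 3.2.

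**Remark 2.** CHL state the last two bounds without $\zeta$. We recover their bounds exactly under trace normalization. We also recover them under entry normalization whenever $w_1\zeta\lesssim\varepsilon$, which includes every case with bounded $\Delta$.

In general, however, an additional term is necessary under entry normalization. Take $M=3$, $R=1$, $\Sigma=I$ and $d_m=n_1=n_2=w_1=n$, with an exact start and $\psi_0=1/4$. Then $\varepsilon=\sqrt3+1$. Equation (A.4) and the proof of Lemma B.1 give $s\hat w_1=n+O(1)$ with $s=(1+O(1/n))\hat\sigma^2$. Hence $(\hat w_1-w_1)/\sqrt n$ converges in law to $N(0,1)$, whereas the original statement asserts $|\hat w_1-w_1|=O(1)$. The correction does not affect the misclassification rates.

**Convergence of initialization.** Let $A_S$ have columns $\mathrm{vec}(\circ_{m\in S}a_{rm})$, and put

$$
\delta=\|A_S^\top A_S-I\|\vee\|A_{S^c}^\top A_{S^c}-I\|,\qquad\phi_1=\frac{\sqrt{d_S}+\sqrt{d_{S^c}}}{\sqrt n\,w_R}+\kappa\eta.
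$$

The next statement replaces Theorem 3.2 of CHL in the range $\alpha>0$, the only range in which the main result uses it. We do not track numerical constants. Its sole purpose is to evaluate the probability of $\Omega_0$.

**Proposition 3.2.** *Let $C_*$ be a large constant, and consider either of the following cases.*

*(i) Large spectral separation: $w_r-w_{r+1}\ge2c_0w_R$ for all $r<R$. Put $\psi_0=C_*(\kappa\delta+\phi_1)$.*

*(ii) Arbitrary spectral separation: $M\ge3$, $\kappa\le C_0$, $L\ge C_*d_1R^{2\kappa^2}$, and $\nu\le1/(2\kappa)$ is a positive constant. Put $\psi_0=C_*\sqrt{\delta_{\max}+\phi_1}$.*

*If $\alpha>0$, then $\psi^{\rm ideal}\le c_*\psi_0$. Moreover, after relabeling the output of rc-PCA,*

$$
\mathbb P(\Omega_0\cap\Omega_1)\ge1-n^{-1}-\sum_m e^{-d_m}.
$$

**Misclassification error.** For the upper bound, the sample proportions must reflect the priors, so we assume $|\hat\tau-\tau|\le C_0\sqrt{d_+/n}$. CHL carry out their proof with $\hat\tau=\tau=0$. With i.i.d. labels and $C_0$ large, Hoeffding's inequality gives our condition outside probability $2e^{-c\min(d_+,N)}$.

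**Theorem 3.3 (Upper bound).** *Assume the conditions of Theorem 3.1, $\Delta\ge c_1>0$ and $\sqrt R\,\varepsilon=o(\Delta)$. For large $n$, the following hold on $\Omega_0\cap\Omega_1$.*

*(i) If $\Delta$ is bounded, then $\mathrm{Ex}(\hat\Upsilon_{\rm cp})\le C\,Rd_+/n$.*

*(ii) If $\Delta\to\infty$, then $\mathrm{Ex}(\hat\Upsilon_{\rm cp})\le Ce^{-(1/8+\vartheta_n)\Delta^2}Rd_+/n$ for some $\vartheta_n=o(1)$.*

*Under Proposition 3.2, these bounds therefore hold with probability at least $1-n^{-1}-\sum_m e^{-d_m}$.*

Let $\mathcal H(\Delta)$ be the set of parameters that satisfy (2) and the eigenvalue bounds and have signal-to-noise ratio exactly $\Delta$.

**Theorem 3.4 (Lower bound).** *For all $\Delta>0$ and $\gamma\in(0,1)$,*

$$
\inf_{\hat\Upsilon}\sup_{\mathcal H(\Delta)}\mathbb P\left(\mathrm{Ex}(\hat\Upsilon)\ge\frac{c\gamma^4}{\Delta}\,e^{-\Delta^2/8-2\tau^2/\Delta^2}\min\Big\{\frac{Rd_+}{n},\Delta^2\Big\}\right)\ge1-\gamma,
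$$

*where the infimum is over all data-dependent classifiers. In particular, if $Rd_+/n\lesssim\Delta^2$, the threshold may be taken to be*

*(i) $C_\gamma Rd_+/n$ when $c_1\le\Delta\le c_2$;*

*(ii) $C_\gamma e^{-(1/8+\vartheta_n)\Delta^2}Rd_+/n$, with $\vartheta_n=\Delta^{-2}\log\Delta$, when $\Delta\to\infty$.*

**Remark 3.** CHL do not print the conditions $\Delta\ge c_1$ in Theorem 3.3 and $Rd_+/n\lesssim\Delta^2$ in Theorem 3.4, but their proofs use both. The lower bound needs some restriction on $Rd_+/n$, because an excess risk is at most 1.

The upper bound is false without $\Delta\ge c_1$. Take $R=1$, $\tau=0$, $n_1=n_2$, $d_{\min}\to\infty$ and $\sqrt{d_+/n}\ll\Delta\to0$. The parameters in Appendix A.3 satisfy all the other hypotheses with the fixed start $\hat a_{1m}^{(0)}=e_1$ and $\psi_0=1/4$. Yet one of them forces an excess risk of order at least $d_+/(n\Delta)$.

## 4 Conclusion

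The analysis of CP-TDA separates into a spectral norm bound, a deterministic contraction and the identity (1). The risk inequalities (A.5) and (A.6) use no tensor structure, so they also apply to other structured linear discriminant problems. The semiparametric extension of CHL is not addressed here.

## Appendix A. Proofs for Theorems in Section 3

When $\alpha>0$, the singular values of each $A_m$ lie in $[\alpha,\sqrt2]$. Also $\mathrm{mat}_1\mathcal B=A_1WK^\top$ for a matrix $K$ with unit columns. Hence

$$
\Delta\asymp\|\mathcal B\|_{\rm F}\asymp\Big(\sum_r w_r^2\Big)^{1/2}.\tag{A.1}
$$

### A.1 Proof of Theorem 3.1

Since $\eta\le\psi^{\rm ideal}\le c_*$, Lemma B.1 applies. It gives a scalar $s>0$ with $s\hat{\mathcal B}=\mathcal B+\mathcal E$ and $\|\mathcal E\|\le C_1\varepsilon$, where $C_1\ge1$. Running the refinement on $s\hat{\mathcal B}$ leaves the directions unchanged and multiplies the weights by $s$. We analyze that run. Put $\xi=C_1\alpha^{1-M}\psi^{\rm ideal}/\psi_0$, and choose $c_*$ so that $\xi\le1/8$.

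**Step I. One update.** Suppose all vectors in the modes $\ell\ne m$ have error at most $x\psi_0$, with $x\le1$. Put $c_{r\ell}=a_{r\ell}^\top\hat b_{r\ell}$ and $y_{rm}=z_{rm}/\prod_{\ell\ne m}c_{r\ell}$. Then

$$
y_{rm}-w_ra_{rm}=\sum_{i\ne r}w_i\Big(\prod_{\ell\ne m}\frac{a_{i\ell}^\top\hat b_{r\ell}}{c_{r\ell}}\Big)a_{im}+\mathcal E\times_{\ell\ne m}\frac{\hat b_{r\ell}^\top}{c_{r\ell}}.
$$

By Lemma B.2 and $\|A_m\|\le\sqrt2$,

$$
\begin{aligned}
\|y_{rm}-w_ra_{rm}\|&\le\alpha^{1-M}\big\{\sqrt{2(R-1)}\,w_1(x\psi_0)^{M-1}+C_1\varepsilon\big\}\\
&=w_R\psi_0\big(\rho x^{M-1}/\sqrt2+\xi\big)\le w_R\psi_0\big(\tfrac34x^2+\xi\big).
\end{aligned}\tag{A.2}
$$

The last step also holds for $M=2$, where $\rho<1$ forces $R=1$ and $\rho=0$. The right side is less than $w_r$, so $y_{rm}\ne0$. Since $\hat a_{rm}$ is parallel to $y_{rm}$, its error is at most $\|y_{rm}-w_ra_{rm}\|/w_r$.

**Step II. Number of sweeps.** Let $x_t=\max\{(7/8)^{2^t-1},7\xi\}$. Separating the cases $\xi\le x_t^2/8$ and $\xi>x_t^2/8$ gives

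$$
\tfrac34x_t^2+\xi\le\max\{\tfrac78x_t^2,7\xi\}\le x_{t+1}\le x_t\le x_0=1.
$$

By induction over the updates, each update in sweep $t$ satisfies $\|y_{rm}-w_ra_{rm}\|\le w_R\psi_0x_t$ and has error at most $x_t\psi_0$. We have $x_t=7\xi$ once $t\ge T=O(\log\log(1/\xi))$. From then on,

$$
\|y_{rm}-w_ra_{rm}\|\le C\varepsilon,\tag{A.3}
$$

which proves the bound on the directions.

CHL also allow stopping when consecutive sweeps differ by at most a tolerance. A tolerance of at most $\psi^{\rm ideal}$ preserves (A.3). Indeed, the largest error $x\psi_0$ before or after the last sweep satisfies $x\le\frac34x+2\xi$, so (A.2) applies with $x\le8\xi$.

**Step III. Weights and Frobenius error.** Mode $M$ is updated last, so $s\hat w_r=|z_{rM}^\top\hat b_{rM}|=\|z_{rM}\|$. Put $v_{rm}=c_{rm}\hat a_{rm}$ for $m<M$ and $v_{rM}=y_{rM}/w_r$. Then, using (A.3) and Lemma B.2,

$$
s\hat w_r\circ_m\hat a_{rm}=w_r\circ_m v_{rm},\qquad\|v_{rm}-a_{rm}\|\le C\varepsilon/w_r.\tag{A.4}
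$$

Taking norms gives $|s\hat w_r-w_r|\le C\varepsilon$.

Since $\varepsilon/w_r\le\psi_0\le R^{-1/2}$, the matrices $V_m=(v_{1m},\dots,v_{Rm})$ have bounded norm. Replace $A_m$ by $V_m$ in (2), one mode at a time. The $m$th change has mode-$m$ unfolding $(V_m-A_m)WK_m^\top$. Here $K_m$ consists of $R$ distinct columns of the Kronecker product of the other factor matrices, so $\|K_m\|\le C$. Therefore

$$
\|s\hat{\mathcal B}^{\rm cp}-\mathcal B\|_{\rm F}\le C\sum_m\|(V_m-A_m)W\|_{\rm F}\le C\sqrt R\,\varepsilon.
$$

Finally, divide by $s$ and use $|s^{-1}-1|\le C(\eta+\zeta)$. The terms in $\eta$ are absorbed, because $\eta w_r\le\varepsilon$ and $\eta\|\mathcal B\|_{\rm F}\le C\sqrt R\,\varepsilon$. ∎

### A.2 Proof of Theorem 3.3

**Step I. A bound for linear rules.** Fix the training data, and put $D=\|(\hat{\mathcal B}^{\rm cp}-\mathcal B)\times_m\Sigma_m^{1/2}\|_{\rm F}$. Under $\mathbb E_*$, the scores $\Lambda$ and $\hat\Lambda$ are jointly normal, with $\mathrm{Var}\,\Lambda=\Delta^2$ and $\mathrm{Var}(\hat\Lambda-\Lambda)=D^2$. Regressing $\hat\Lambda$ on $\Lambda$ gives $\hat\Lambda=\beta\Lambda+V$, where $V\sim N(\mu,v)$ is independent of $\Lambda$ and

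$$
|\beta-1|\le D/\Delta,\qquad v\le D^2,\qquad\mu=\langle\mathcal M-\hat{\mathcal M},\hat{\mathcal B}^{\rm cp}\rangle+\hat\tau-\beta\tau.
$$

Suppose $D\le\Delta/2$, so that $\beta\ge1/2$. The two rules can then disagree only when $\Lambda$ lies between $0$ and $-2V$. The density of $\Lambda$ is at most $1/(\sqrt{2\pi}\Delta)$, and $\int_0^{2|V|}\sinh(x/2)\,dx=2(\cosh V-1)$. Since $\mathbb E_*\cosh V=e^{v/2}\cosh\mu$, identity (1) gives

$$
\mathrm{Ex}(\hat\Upsilon_{\rm cp})\le\frac{e^{-\Delta^2/8}}{\Delta}\big(e^{v/2}\cosh\mu-1\big)\le\frac{e^{-\Delta^2/8}}{\Delta}(v+\mu^2)\,e^{v+|\mu|}.\tag{A.5}
$$

**Step II. Substitution.** Let $q=\sqrt{Rd_+/n}$. By hypothesis, $q=o(\Delta)$. Theorem 3.1 gives $D\le C(\sqrt R\,\varepsilon+\zeta\Delta)=o(\Delta)$, so Step I applies for large $n$. It also gives $D\le C\Delta q$, because $\eta,\zeta\le\sqrt{d_+/n}$ and $1+w_1\le C\Delta$.

By Lemma B.1, (A.1) and $\hat w_r\le Cw_r$,

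$$
|\langle\mathcal M-\hat{\mathcal M},\hat{\mathcal B}^{\rm cp}\rangle|\le\|\mathcal M-\hat{\mathcal M}\|\sum_r\hat w_r\le C\Delta q.
$$

Moreover $|\hat\tau-\beta\tau|\le|\hat\tau-\tau|+|\tau|D/\Delta\le Cq$. Thus $v+\mu^2\le C\Delta^2q^2$ and $v+|\mu|=o(\Delta^2)$. Now (A.5) yields

$$
\mathrm{Ex}(\hat\Upsilon_{\rm cp})\le C\Delta\,e^{-\Delta^2/8+o(\Delta^2)}q^2,
$$

which contains both (i) and (ii). ∎

### A.3 Proof of Theorem 3.4

Take $\Sigma=I$ and $\mathcal M_2=-\mathcal M_1=\mathcal B/2$ with $\|\mathcal B\|_{\rm F}=\Delta$. For all these parameters, $\mathbb E_*$ refers to the same standard normal law. Let $\varphi$ be the standard normal density on $\mathbb R$.

**Step I. A two-point inequality.** We claim that any classifier and any two such tensors satisfy

$$
\mathrm{Ex}_{\mathcal B}(\Upsilon)+\mathrm{Ex}_{\mathcal B'}(\Upsilon)\ge2J\|\mathcal B-\mathcal B'\|_{\rm F}^2,\qquad J=\frac{\sqrt{\pi_1\pi_2}\,\varphi(2\tau/\Delta)}{8\Delta}\,e^{-\Delta^2/8}.\tag{A.6}
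$$

Applying $\sinh x\ge x$ in (1) gives

$$
\mathrm{Ex}_{\mathcal B}(\Upsilon)\ge\tfrac12\sqrt{\pi_1\pi_2}\,e^{-\Delta^2/8}\,\mathbb E_*\big[|\Lambda|-(2\Upsilon-1)\Lambda\big].
$$

Add the same bound for $\mathcal B'$, and eliminate the classifier using $(2\Upsilon-1)(\Lambda+\Lambda')\le|\Lambda+\Lambda'|$. With $G(t)=\mathbb E|tZ+\tau|$ for $Z\sim N(0,1)$, the left side of (A.6) is at least

$$
\sqrt{\pi_1\pi_2}\,e^{-\Delta^2/8}\big\{G(\Delta)-G\big(\tfrac12\|\mathcal B+\mathcal B'\|_{\rm F}\big)\big\}.
$$

The parallelogram law gives $\frac12\|\mathcal B+\mathcal B'\|_{\rm F}\le\Delta-\|\mathcal B-\mathcal B'\|_{\rm F}^2/(8\Delta)$, and the right side is at least $\Delta/2$. The derivative $G'(t)=2\varphi(\tau/t)$ is positive, and it is at least $2\varphi(2\tau/\Delta)$ for $t\ge\Delta/2$. This proves (A.6).

**Step II. Comparison of volumes.** Assume without loss of generality that $d_1$ is the largest dimension, and let $e_r$ denote coordinate vectors. The tensors $\sum_{r\le R}x_r\circ e_r\circ\cdots\circ e_r$, with $x_r\in\mathbb R^{d_1}$, form a linear space $\mathcal V$ of dimension $Rd_1$. Put

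$$
p=Rd_1-1,\qquad h=\min\{\sqrt{p/N},\Delta\},\qquad\mathcal B_0=\Delta R^{-1/2}\sum_r e_r\circ\cdots\circ e_r.
$$

Draw $u$ uniformly from the centered ball of radius $h$ in the $p$-dimensional space $\mathcal V\cap\mathcal B_0^\perp$, and set

$$
\mathcal B_u=u+\sqrt{1-\|u\|_{\rm F}^2/\Delta^2}\;\mathcal B_0.
$$

Almost surely, this parameter belongs to $\mathcal H(\Delta)$. Also $\|\mathcal B_u-\mathcal B_{u'}\|_{\rm F}\ge\|u-u'\|_{\rm F}$ and $\|\mathcal B_u-\mathcal B_0\|_{\rm F}^2\le2h^2$. The laws $P_u$ of the training data therefore satisfy

$$
\int(dP_u/dP_0)^2\,dP_0=\exp\big(N\|\mathcal B_u-\mathcal B_0\|_{\rm F}^2/4\big)\le e^{p/2}.
$$

Let $b=\gamma^2/2$, and let $H_u$ be the event $\mathrm{Ex}_{\mathcal B_u}(\hat\Upsilon)<Jb^2h^2$. Fix the data. By (A.6), the set of $u$ for which $H_u$ occurs has diameter at most $bh$. It therefore occupies at most a fraction $b^p$ of the ball. By Cauchy–Schwarz and Fubini,

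$$
\mathbb E_u\,P_u(H_u)^2\le e^{p/2}\,\mathbb E_u\,P_0(H_u)\le(\sqrt e\,b)^p<\gamma^2.
$$

Hence $P_u(H_u)<\gamma$ for some admissible $u$. Since $p/N\ge Rd_+/(2MC_0n)$, the theorem follows. ∎

### A.4 Proof for Initialization (Proposition 3.2)

Put $\omega=\kappa\delta+\phi_1$ in case (i) and $\omega=\delta_{\max}+\phi_1$ in case (ii). The condition $\alpha>0$ gives $\psi_0\sqrt R<1$. Thus, for large $C_*$, $\omega$ is smaller than any prescribed constant, and $\psi^{\rm ideal}\le\sqrt M\phi_1\le c_*\psi_0$. In case (ii) we also have $\omega R\le1$.

Fix data in $\Omega_1$. By scale invariance, we may run rc-PCA on $s\hat{\mathcal B}$ and measure all tensors in units where $w_R=1$. We use two observations. A matrix $A$ is within $\|A^\top A-I\|$ of its orthonormal polar factor. By fact (F3) of Appendix B, folding a vector within $t$ of a unit rank-one tensor recovers its factors with error at most $Ct$.

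**Case (i).** Let $U,V$ be the polar factors of $A_S,A_{S^c}$. Lemma B.1 gives $\|\mathrm{mat}_S(s\hat{\mathcal B})-UWV^\top\|\le C\omega$. By (F3), every index is isolated, and $\hat u_r,\hat v_r$ are, up to signs, within $C\omega$ of the $r$th columns of $A_S,A_{S^c}$. Folding proves the claim.

**Case (ii).** Let $u_{rm}$ be the columns of the polar factor of $A_m$. Replacing the factor matrices one at a time shows that $\mathrm{mat}_S(s\hat{\mathcal B}-\sum_r w_r\circ_m u_{rm})$ has norm at most $C\omega$. Isolated indices are then handled as in case (i).

Each run $I$ is separated from the other singular values by at least $c_0/2$. By (F3), $\Xi=\sum_{r\in I}w_r\circ_m u_{rm}+\mathcal F$, where $\mathrm{mat}_S\mathcal F$ has norm at most $C\omega$ and rank at most $2R$. Hence

$$
\|\mathcal F\|\le C\omega,\qquad\|\mathcal F\|_{\rm F}\le C\omega\sqrt R\le C\sqrt\omega.
$$

*Step I. Every component has a good candidate.* Fix $r\in I$. Write $g_i=u_{i1}^\top\theta$, $\theta_\perp=\theta-g_ru_{r1}$ and $t=\sqrt{2\log(8R)}$. By a union bound and Markov's inequality, with probability at least $1/2$,

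$$
\max_{i\ne r}|g_i|\le t\qquad\text{and}\qquad\|\mathcal F\times_1\theta_\perp^\top\|_{\rm F}\le2\|\mathcal F\|_{\rm F}.
$$

Independently, $|g_r|\ge\frac65\kappa t$ with probability at least $ce^{-\kappa^2t^2}\ge c'R^{-2\kappa^2}$.

On these events, the unfolding of $\Xi\times_1\theta^\top/g_r$ is within $3\|\mathcal F\|_{\rm F}$ of a matrix with singular values $w_i|g_i/g_r|$. The largest of these is $w_r\ge1$, and the others are at most $5/6$. By (F3) and folding, $\tilde a_m$ is within $C\sqrt\omega$ of $\pm u_{rm}$ for $m\ge2$. Since $\|\Xi\|\le C$, contraction gives the same for $m=1$. Call such a candidate *good* for $r$. Every component of every run has one, outside probability $R\exp(-cLR^{-2\kappa^2})\le e^{-2d_1}$.

*Step II. Selection.* For a candidate, put $x_{im}=|u_{im}^\top\tilde a_m|$ and $\Pi_i=\prod_m x_{im}$. A good candidate for $r$ has score at least

$$
w_r\Pi_r-w_1\sum_{i\ne r}x_{i1}x_{i2}-C\omega\ge w_r-C\omega.
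$$

For any candidate, the arithmetic–geometric mean and Bessel inequalities give $\sum_i\Pi_i^{2/M}\le1$. Its score is therefore at most $\max_{i\in I}w_i\Pi_i^{1-2/M}+C\omega$.

Suppose the earlier selections estimate distinct components with error at most $C\sqrt\omega$. The good candidates for the remaining components have survived, because $C\sqrt\omega<\nu$. If $w_*$ is the largest remaining weight, the next selection thus satisfies

$$
\max_{i\in I}w_i\Pi_i^{1-2/M}\ge w_*-C\omega.
$$

A component already selected contributes at most $\kappa(\nu+C\sqrt\omega)\le3/4$ to this maximum. So the maximizing $i$ is new and has $w_i\le w_*$. It follows that $x_{im}\ge\Pi_i\ge1-C\omega$ for all $m$. The new error is at most $C\sqrt\omega$, with a constant that does not depend on the earlier errors. This completes the induction.

Finally, $\|u_{rm}-a_{rm}\|\le\omega$, so $\Omega_0$ holds. Adding the failure probabilities proves the proposition. ∎

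## Appendix B. Technical Lemmas

We use three standard facts. The third is needed only for Proposition 3.2.

**(F1)** The unit sphere of $\mathbb R^k$ has a $t$-net with at most $(1+2/t)^k$ points.

**(F2)** (Laurent and Massart, 2000, Lemma 1.) For independent standard normal $g_j$, weights $p_j\ge0$ and $x>0$,

$$
\mathbb P\Big(\Big|\sum_j p_j(g_j^2-1)\Big|>2\|p\|_2\sqrt x+2\|p\|_\infty x\Big)\le2e^{-x}.
$$

**(F3)** (Weyl; Wedin, 1972.) A perturbation of norm $t$ moves each singular value of a matrix by at most $t$. If a group of consecutive singular values is separated by $g$ from the others and from zero, its left and right singular projectors move by at most $Ct/g$.

**Lemma B.1.** *Suppose $\delta_{\max}<1$ and $\eta$ is below a small constant. There are a random scalar $s>0$ and an event $\Omega_1$ of probability at least $1-n^{-1}-\sum_m e^{-2d_m}$ on which*

$$
\|\bar{\mathcal X}^{(k)}-\mathcal M_k\|\le C\sqrt{d_+/n}\quad(k=1,2),\qquad|s^{-1}-1|\le C(\eta+\zeta),
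$$

$$
\|s\hat{\mathcal B}-\mathcal B\|\le C\varepsilon,\qquad\|\mathrm{mat}_S(s\hat{\mathcal B}-\mathcal B)\|\le Cw_R\phi_1.
$$

*Proof.* Rescale the $\Sigma_m$, keeping $\Sigma$ fixed, so that their eigenvalues lie in $[C^{-1},C]$. Let $C_2$ be a large constant.

*Means.* Put $\mathcal G_k=\bar{\mathcal X}^{(k)}-\mathcal M_k$. Its inner product with any fixed tensor of unit Frobenius norm is centered normal with variance at most $C_0/n$. The norm $\|\mathcal G_k\|$ is at most twice the corresponding maximum over a product of $1/(2M)$-nets. By (F1) and a union bound, $\|\mathcal G_k\|\le C\sqrt{d_+/n}$ outside probability $e^{-C_2d_{\min}}$. The same argument with two factors gives $\|\mathrm{mat}_S\mathcal G_k\|\le C\sqrt{(d_S+d_{S^c})/n}$.

*Covariances.* Let $\Sigma_{-m}=\otimes_{\ell\ne m}\Sigma_\ell$ and $\tilde\Sigma_m=Q_m/\{(N-2)\,\mathrm{tr}\,\Sigma_{-m}\}$. Centering leaves $N-2$ independent normal tensors. After diagonalizing $\Sigma_{-m}$, we see that $\Sigma_m^{-1/2}\tilde\Sigma_m\Sigma_m^{-1/2}$ is distributed as $\sum_j p_jg_jg_j^\top$. Here the $g_j\sim N(0,I_{d_m})$ are independent, $\sum_j p_j=1$ and $0\le p_j\le C/(nd_{-m})$. Applying (F2) on a $1/4$-net gives, outside probability $e^{-C_2d_m}$,

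$$
(1-C\eta)\Sigma_m\preceq\tilde\Sigma_m\preceq(1+C\eta)\Sigma_m.\tag{B.1}
$$

Thus $H_m=\tilde\Sigma_m^{-1}\Sigma_m$ satisfies $\|H_m-I\|\le C\eta$.

*Factorization.* Define $s$ by $\otimes_m\hat\Sigma_m=s\otimes_m\tilde\Sigma_m$. Then

$$
s\hat{\mathcal B}=\big\{\mathcal B+(\mathcal G_2-\mathcal G_1)\times_{m=1}^M\Sigma_m^{-1}\big\}\times_{m=1}^M H_m.
$$

A mode product with a matrix $H$ multiplies each of the norms $\|\cdot\|$ and $\|\mathrm{mat}_S(\cdot)\|$ by at most $\|H\|$. Since $\mathcal B$ is a superdiagonal tensor multiplied by the $A_m$, we have $\|\mathcal B\|\le\|\mathrm{mat}_S\mathcal B\|\le2^{M/2}w_1$. Replacing the $H_m$ by $I$ one at a time gives both bounds on $s\hat{\mathcal B}-\mathcal B$.

*Scale.* Under trace normalization, (B.1) gives $s=\prod_{m\ge2}(\mathrm{tr}\,\Sigma_m/\mathrm{tr}\,\tilde\Sigma_m)=1+O(\eta)$. Under entry normalization, it gives

$$
s=\hat\sigma^2\Big/\prod_m\tilde\Sigma_{m,11}=(1+O(\eta))\,\hat\sigma^2/\sigma^2,\qquad\sigma^2=\prod_m\Sigma_{m,11}.
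$$

For large $n$, (F2) gives $|\log(\hat\sigma^2/\sigma^2)|\le C\zeta$ outside probability $n^{-1}+e^{-C_2d_{\min}}$. Enlarging $C$ covers the finitely many remaining values of $n$ and $N$. A union bound finishes the proof. ∎

**Lemma B.2.** *Fix a mode and drop its index. Suppose $\alpha>0$ and every $\hat a_r$ has error at most $\psi\le\psi_0$. Then the dual vectors exist, and with $c_r=a_r^\top\hat b_r$,*

$$
|a_i^\top\hat b_r|\le\psi\|\hat b_r\|\quad(i\ne r),\qquad|c_r|\ge\alpha\|\hat b_r\|,\qquad\|c_r\hat a_r-a_r\|\le2\psi/\alpha.
$$

*Proof.* Let $P$ have columns $p_i=\hat a_i\hat a_i^\top a_i$, so that $\|p_i-a_i\|\le\psi$. Then

$$
\sigma_{\min}(P)\ge\sqrt{1-\delta_{\max}}-\sqrt R\,\psi\ge\alpha+\psi.
$$

In particular, the $\hat a_i$ are linearly independent. Only the $r$th entry of $P^\top\hat b_r$ is nonzero, and it equals $\hat a_r^\top a_r$. Hence

$$
1\ge|p_r^\top\hat b_r|\ge(\alpha+\psi)\|\hat b_r\|.
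$$

Replacing $p_i$ by $a_i$ changes an inner product with $\hat b_r$ by at most $\psi\|\hat b_r\|$, which gives the first two claims. The third follows from $c_r\hat a_r-a_r=(\hat a_r\hat b_r^\top-I)(a_r-p_r)$ and $\|\hat b_r\|\le1/\alpha$. ∎

**Lemma B.3.** *Identity (1) holds for every classifier.*

*Proof.* Let $f_1,f_2,f_*$ be the normal densities with covariance $\Sigma$ and means $\mathcal M_1,\mathcal M_2,\mathcal M$. Departing from the Bayes decision at a point costs $|\pi_2f_2-\pi_1f_1|$. Expanding the exponents gives

$$
\pi_2f_2=\sqrt{\pi_1\pi_2}\,e^{-\Delta^2/8+\Lambda/2}f_*,\qquad\pi_1f_1=\sqrt{\pi_1\pi_2}\,e^{-\Delta^2/8-\Lambda/2}f_*.
$$

Integrating the absolute difference over the set where the two rules disagree gives (1). ∎
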